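# Tight Size Bounds for Exact and Approximate Subset-Sum Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many nodes a multi-layered perceptron needs for the knapsack problem in which profits equal weights. The nodes are hard limiting, only consecutive layers are connected, and connection weights are unrestricted. For all nonnegative real item weights, the network must return a feasible selection whose load is at least $1-\varepsilon$ times the optimum. For $n\ge2$ items and $0\le\varepsilon\le1/2$, the minimum number of nodes is, up to absolute constant factors,
$$\sum_{1\le j<1/\varepsilon}\binom nj+\min\Big\{3^n,\ \frac{n\ln n}{\varepsilon}\Big\}.$$
The lower bound holds for any number of layers, and a bounded number of layers attains it.

*Keywords:* Knapsack Problem, Approximation Schemes, Lower Bounds, Multi-Layered Perceptrons, Threshold Networks

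## Introduction

Zwietering, Aarts and Wessels [8] showed that a combinatorial optimization problem whose costs and constraints are linear in its real input data can be solved exactly by a multi-layered perceptron. Their networks enumerate all pairs of solutions. Their one example with an instance-dependent feasible set is a knapsack problem with $n$ items, for which the construction has four layers and about $\frac32\cdot4^n$ nodes. They consider exponential size acceptable for problems of this kind, on the grounds of $\mathcal{NP}$-completeness.

For this example one would expect a large gain from giving up exactness. Johnson [4] obtains a fraction $k/(k+1)$ of the optimum by inspecting the sets of at most $k$ large items. Ibarra and Kim [3] obtain a fraction $1-\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. Hertrich and Skutella [1] carry such a fully polynomial scheme over to networks of rectified linear units, which can pass real numbers from layer to layer. Even the exact decision problem needs only polynomially many linear tests if these may be chosen adaptively (Meyer auf der Heide [6]).

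The known tool for lower bounds on hard limiting networks with real inputs is that every hyperplane along which the output jumps must occur in the first hidden layer; see Khalife, Cheng and Basu [5]. An approximating network has some freedom in where its output jumps. We know of no earlier lower bound for such networks on the approximate knapsack problem.

In this paper we prove the formula in the abstract, without any complexity-theoretic assumption. Together with one further case, it gives the following picture.

| Relative error $\varepsilon$ | Order of the minimum number of nodes |
|---|---|
| fixed, $1/2\le\varepsilon<1$ | $n\log n$ |
| fixed, $0<\varepsilon<1/2$ | $n^{\lceil1/\varepsilon\rceil-1}$ |
| $2^{-n}n\ln n\le\varepsilon\le1/n$ | $2^n$ |
| $3^{-n}n\ln n\le\varepsilon\le2^{-n}n\ln n$ | $(n\log n)/\varepsilon$ |
| $0\le\varepsilon\le3^{-n}n\ln n$ | $3^n$ |

Thus the exact network of [8] can be reduced to order $3^n$ and no further. These perceptrons admit no fully polynomial approximation scheme, and the exponent of Johnson's scheme is optimal for them.

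Section 1 fixes the model. Section 2 contains three lower bounds. The first is a short application of the tool just mentioned. The third, which is the main step, applies where the network is free to replace a boundary by many unrelated hyperplanes. Section 3 gives three matching designs, and Section 4 combines the results. We close with some remarks.

## 1 Knapsack Problems And Approximate Multi-Layered Perceptrons

We use Example 4 of [8]. Throughout, $n\ge2$. An instance is a vector $x\in\mathbb R^n$ with $x\ge0$. The *load* of a set $S\subseteq\{1,\dots,n\}$ is $x(S)=\sum_{i\in S}x_i$. The set is *feasible* if $x(S)\le1$, and $\mathrm{opt}(x)$ is the largest feasible load.

An $m$-layered perceptron ($m$-LP) has $m-1$ hidden layers and an output layer. Each node applies $\Theta$ to an affine function of the preceding layer, where $\Theta(t)=1$ for $t\ge0$ and $\Theta(t)=0$ otherwise. Only the first layer reads $x$. The $n$ outputs encode a set $Y$. We call the perceptron *$\varepsilon$-accurate* if
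$$(1-\varepsilon)\,\mathrm{opt}(x)\le x(Y)\le1\qquad\text{for all }x\ge0 .$$

**Question 1** *What is the least number $\sigma(n,\varepsilon)$ of nodes in an $\varepsilon$-accurate perceptron, if any number of layers is allowed?*

We write $N_k=\sum_{j=1}^k\binom nj$ and read $1/0$ as $\infty$. Let $U=\{i\mid x_i\le1\}$. Then
$$U\text{ is feasible}\quad\text{or}\quad\mathrm{opt}(x)>1/2, \tag{1}$$
because a minimal infeasible subset of $U$ splits into two feasible sets.

The *support* of a first-layer node $\Theta(a\cdot x+b)$ is $\{i\mid a_i\ne0\}$. The first lemma lets us disable nodes by means of heavy items.

**Lemma 1** *Consider a perceptron and two assignments of weights to a set $T$ of items. The items outside $T$ can be given weights greater than 1, the same in both assignments, such that every first-layer node whose support is not contained in $T$ has the same output on both instances.*

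**Proof**

Choose a vector $w$ that is zero on $T$, positive elsewhere, and satisfies $a\cdot w\neq0$ for each of these finitely many nodes. Use a sufficiently large multiple of $w$. $\square$

The second lemma provides the rounding used in the designs.

**Lemma 2** *Let $Q\ge2$ be an integer and $\eta=1/Q$. There is a step function $t\mapsto\hat t$ on $[0,1]$ with $O(Q\log n)$ steps such that $Qn\hat t$ is an integer and*
$$t<\hat t\le(1+\eta)t+\eta/n .$$

**Proof**

Let $g_0=0$ and $g_{r+1}=g_r+1+\lfloor g_r/Q\rfloor$. Put $\hat t=g_{r+1}/(Qn)$ when $g_r\le Qnt<g_{r+1}$. The inequalities follow from $g_{r+1}\le(1+\eta)g_r+1$. Since $g_Q=Q$ and $g_{r+1}\ge(1+\eta)g_r$, the sequence exceeds $Qn$ after $O(Q\log n)$ steps. $\square$

In particular,
$$x(S)\le\hat x(S)\le x(S)+2\eta\qquad\text{for every feasible }S. \tag{2}$$

## 2 Lower Bounds For The First Hidden Layer

In this section $h$ is the number of first-layer nodes of an $\varepsilon$-accurate perceptron. Nodes with empty support are constant and are ignored. About the later layers we use only that the outputs of the first layer determine $Y$.

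### 2.1 Feasibility Tests And Coarse Accuracy

**Theorem 1** *If $1\le k\le n$ and $k\varepsilon<1$, then $h\ge N_k$.*

**Proof**

Let $1\le|S|=j\le k$. We show that some node has the hyperplane $x(S)=1$. Let $p_i=1/j$ on $S$ and $p_i=2$ elsewhere. Near $p$, only subsets of $S$ are feasible. At $p$, the proper subsets have load at most $1-1/j<1-\varepsilon$. Hence, in a neighborhood of $p$, the output is $S$ if and only if $x(S)\le1$.

If no node had this hyperplane, the neighborhood would contain a point with $x(S)=1$ that lies on none of the hyperplanes of the nodes. The output would be constant around that point, a contradiction. $\square$

*Note:* For $j\ge2$ the weight 2 may be replaced by any number strictly between $1-1/j$ and $1-\varepsilon$. Such an item fits only alone, and is then too light. So $h\ge N_k-n$ even if accuracy is required only on $[0,1]^n$.

**Theorem 2** *For every fixed $\varepsilon<1$ we have $h=\Omega(n\log n)$.*

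**Proof**

Let $n$ be large and assume $h\le n\ln n$. Fix an integer $\lambda>1/(1-\varepsilon)$, and let $t\le n^{1/4}$ be a power of $2\lambda$. We claim that more than $n/2$ nodes compare a single weight with a threshold in $[1/t,\lambda/t]$. These intervals are disjoint for the $\Omega(\log n)$ values of $t$, so the claim proves the theorem.

If the claim fails, at least $n/2$ items have no such node. Choose a random set $T$ of $t$ of these items. The expected number of nodes whose support has at least two elements and lies in $T$ is at most $h(2t/n)^2<1$. Fix a $T$ without such nodes.

Give all items of $T$ weight $1/t$ in one instance and $\lambda/t$ in another, and extend both by Lemma 1. The first layer does not distinguish them, so both have the same output $Y\subseteq T$. Accuracy on the first instance gives $|Y|\ge(1-\varepsilon)t$. Then $Y$ is infeasible in the second. $\square$

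### 2.2 Fine Accuracy

When $\varepsilon$ is exponentially small, the network must resolve near ties $x(A)\approx x(B)$ between disjoint sets. It can spend a node on each pair $(A,B)$, or it can measure the individual weights precisely. The next theorem shows that no choice of hyperplanes beats the better of these options by more than a constant factor.

**Theorem 3** *There is a constant $c_0>0$ such that, for all sufficiently large $n$ and $0<\varepsilon\le n^22^{-n}$,*
$$h\ge c_0\min\{3^n,\ n\ln n/\varepsilon\}.$$

**Proof**

Suppose that $h$ is smaller. We construct two instances that need different outputs but that the first layer does not distinguish. The constants in $O(\cdot)$ do not depend on $c_0$, which is chosen at the end. Scale every node so that $\max_i|a_i|=1$, and put
$$L=\frac1{n\ln n},\qquad H=n^{-1/2},\qquad\Gamma=2^{-3n/4},\qquad\delta=20\varepsilon .$$
For large $n$ we have $\delta\le\Gamma/2$ and $10n\delta\le1/2$.

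Let $z$ have density $\kappa/z^2$ on $[L,H]$. The normalizing constant is $\kappa=(1+o(1))L$, so the density is at most $2/L$. Integration gives
$$\mathbb Ez=\frac{1+o(1)}{2n},\qquad\mathbb Ez^2\le\kappa H. \tag{3}$$
For every real $\theta$ and $0\le\rho\le1/2$ it also gives
$$\mathbb E\big[z\,1_{|z-\theta|\le\rho z}\big]\le\kappa\ln\frac{1+\rho}{1-\rho}\le3\kappa\rho. \tag{4}$$

*(i) A random tie.* Choose distinct items $\alpha,\beta$ uniformly at random. Put $\alpha$ in $A$ and $\beta$ in $B$, and put each other item independently and uniformly in one of $A,B,Z$. Any given partition $(A,B,Z)$ has probability at most $9\cdot3^{-n}$. Let $T=A\cup B$.

The weights $x_i$ with $i\in T\setminus\{\alpha,\beta\}$ are called *free*; they are independent copies of $z$. Choose $\gamma$ independently and uniformly in $[\Gamma,2\Gamma]$, and define $x_\alpha$ and $x_\beta$ by
$$x(A)=x(B)=1-\gamma .$$
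By (3) and Chebyshev's inequality, with probability $1-o(1)$,
$$|A|,|B|,|Z|\ge0.3n,\qquad x(A\setminus\{\alpha\}),\ x(B\setminus\{\beta\})\in[0.15,\,0.2]. \tag{5}$$
In that case all weights on $T$ are positive.

*(ii) The other subsets.* If $S\subseteq T$ is not one of $\emptyset,A,B,T$, then $x(S)$ has slope $\pm1$ in some free weight. Given the partition, $|x(S)-1|\le4\Gamma$ therefore has probability at most $16\Gamma/L$. When $|Z|\ge0.3n$ there are at most $2^{0.7n}$ sets $S$. The loads of $\emptyset$ and $T$ are far from 1. So with probability $1-o(1)$,
$$|x(S)-1|>4\Gamma\qquad\text{for all }S\subseteq T\text{ other than }A,B. \tag{6}$$

*(iii) Flat nodes.* Call a node *live* if its support lies in $T$. For a live node, regard $a\cdot x+b$ as an affine function of $\gamma$ and the free weights. Its slope in $\gamma$ is $-(a_\alpha+a_\beta)$. Its slope in a free weight $x_i$ is $a_i-a_\alpha$ if $i\in A$, and $a_i-a_\beta$ if $i\in B$. Call a live node *flat* if all its slopes in free weights are less than $0.1$ in absolute value.

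A flat node has $|a_i|<0.1$ on $Z$, and $|a_\alpha|>0.9$ or $|a_\beta|>0.9$. Suppose $|a_\alpha|>0.9$. If $|a_\beta|\ge0.2$, then $Z=\{i\mid|a_i|<0.1\}$. Otherwise $A=\{i\mid|a_i|>1/2\}$. The case $|a_\beta|>0.9$ is symmetric. Thus flatness forces one of the three parts to equal a set determined by the node. The probability that a given node is flat and all parts have at least $0.3n$ elements is therefore at most $27\cdot2^{0.7n}3^{-n}$.

If a flat node has $|a_\alpha+a_\beta|<0.1$, then $A$ and $B$ are the sets $\{i\mid a_i>1/2\}$ and $\{i\mid a_i<-1/2\}$ in some order. For a given node this has probability at most $18\cdot3^{-n}$. If instead $|a_\alpha+a_\beta|\ge0.1$, then $|a\cdot x+b|\le\delta$ has probability at most $20\delta/\Gamma$ over the choice of $\gamma$. Hence the probability that (5) holds but
$$|a\cdot x+b|>\delta\qquad\text{for all flat nodes} \tag{7}$$
fails is at most
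$$18h3^{-n}+O\big(h\varepsilon\,(2^{1.45}/3)^n\big)\le18c_0+o(1).$$
Here we used $h\varepsilon\le c_0n\ln n$ and $2^{1.45}<3$.

*(iv) The remaining live nodes.* Consider a live node that is not flat, with support of size $s$. We say that it *blocks* an item $j\in A\setminus\{\alpha\}$ if
$$a_j\ne0\qquad\text{and}\qquad|a\cdot x+b|\le s\delta|a_j|x_j .$$
Given $\alpha$, $\beta$ and the partition, let $e_j$ be the expectation of $x_j$ times the indicator that this node blocks $j$. We bound $e_j$ in two ways.

First, if $a_\alpha=0$, then $a\cdot x+b=a_j(x_j-\theta)$ with $\theta$ independent of $x_j$. So $e_j\le3\kappa s\delta$ by (4).

Second, in every case the node has slope at least $0.1$ in absolute value in some free weight $x_i$. If $i=j$, then (4) gives $e_j\le30\kappa s\delta$. If $i\neq j$, fix all variables except $x_i$. Blocking confines $x_i$ to an interval of length at most $20s\delta x_j$, so $e_j\le(40s\delta/L)\,\mathbb Ez^2$. Either way, $e_j=O(s\delta H)$.

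A node with support of size $s$ is live with probability at most $(2/3)^{s-2}$. It is live and has $a_\alpha\ne0$ with probability at most $(s/n)(2/3)^{s-2}$. Summing over the at most $s$ items it can block, its contribution to the expected total weight of blocked items is at most
$$s\,(2/3)^{s-2}\Big(3\kappa s\delta+\frac sn\,O(s\delta H)\Big)=O(\delta L).$$
The expected total over all nodes is thus $O(h\delta L)=O(c_0)$. By Markov's inequality, with probability $1-O(c_0)$,
$$\text{the blocked items have total weight at most }0.05. \tag{8}$$

*(v) Two indistinguishable instances.* For a small constant $c_0$ and large $n$, some outcome satisfies (5)–(8). Fix it, and let $G$ be the set of unblocked items of $A\setminus\{\alpha\}$. Then $0.1\le x(G)\le0.2$. Obtain $x^+$ and $x^-$ by multiplying the weights in $G$ by $1+\delta$ and $1-\delta$, respectively. Extend both to $Z$ by Lemma 1.

Nodes that are not live agree on $x^+$ and $x^-$ by that lemma. Flat nodes agree by (7). Any other node either has no item of $G$ in its support or satisfies
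$$\sum_{j\in G}\delta|a_j|x_j<|a\cdot x+b|,$$
because each of the at most $s$ nonzero terms is less than $|a\cdot x+b|/s$. So the whole first layer agrees on $x^+$ and $x^-$.

In both instances $A$ and $B$ are feasible, and the optimum is at least $1-2\Gamma$. By (6), every other feasible set has load below $1-3\Gamma$, and is not an admissible output since $\varepsilon<\Gamma$. Finally,
$$x^\pm(A)-x^\pm(B)=\pm\delta\,x(G),\qquad\delta\,x(G)\ge2\varepsilon .$$
So the output must be $A$ on $x^+$ and $B$ on $x^-$, a contradiction. $\square$

*Note:* If accuracy is required only on $[0,1]^n$, the proof gives $h\ge c_0\min\{3^n,1/(n^2\varepsilon)\}$ after the following changes. In place of Lemma 1, give the items of $Z$ independent uniform weights in $[1-L/2,\,1-L/4]$. Each of them then fits only alone and has load below $1-4\Gamma$. Count these weights as free, with slopes $a_i$ and density $4/L$, and call every node live. Step (iii) is unchanged. In step (iv), use only $e_j=O(s\delta H)$, which bounds the expected blocked weight by $O(hn^2\varepsilon)$.

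## 3 The Design Of Matching Multi-Layered Perceptrons

We use the following standard facts.

- A step function of one input with $r$ steps is an affine function of $O(r)$ first-layer nodes.
- One node in a later layer can copy a bit, form a conjunction or disjunction of possibly negated bits, or test a strict or weak affine inequality in the preceding layer.
- Let $u_1,\dots,u_r$ be 0–1-valued affine functions of a layer, with fixed labels $w_1,\dots,w_r\in\{0,1\}$. The node $\Theta\big(\sum_j(2w_j-1)2^{r-j}u_j-1\big)$ returns the label of the first $u_j$ that equals 1, and returns 0 if there is none.

### 3.1 Exact And Nearly Exact Networks

Order the sets of items by load, breaking ties by $\sum_{i\in S}2^{n-i}$, the preference measure of [8]. Denote this order by $\preceq$. Every set precedes its proper supersets. The next lemma computes ranks by counting comparisons, as is done for sorting in [9].

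**Lemma 3** *Let $A$ and $R$ be disjoint sets of items. Suppose that the feasibility of every set, and the outcome of every comparison between subsets of $R$, are affine functions of the first layer. For each $B\subseteq R$, one second-layer node decides whether $B$ is the last subset of $R$ for which $A\cup B$ is feasible.*

**Proof**

Let $\varphi$ be the number of sets $B'\subseteq R$ with $A\cup B'$ feasible. These sets form an initial segment of the order. Let $r$ be the number of $B'\subseteq R$ with $B'\preceq B$, and let $f$ indicate that $A\cup B$ is feasible. All three quantities are affine in the first layer. The required node is $\Theta\big(r-\varphi-2^{n+1}(1-f)\big)$. $\square$

**Theorem 4** *There is a 0-accurate 3-LP with $(3^n-1)/2+2^n+n$ nodes.*

**Proof**

Feasibility takes $2^n-1$ first-layer nodes. Nested sets need no comparison. The comparison of any other two sets $B,B'$ depends only on $B\setminus B'$ and $B'\setminus B$. There are $(3^n-2^{n+1}+1)/2$ unordered pairs of disjoint nonempty sets, and each takes one node. This makes $(3^n-1)/2$ first-layer nodes.

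Apply Lemma 3 with $A=\emptyset$ and $R=\{1,\dots,n\}$. Exactly one of the $2^n$ resulting nodes is active, and it belongs to an optimal set. Each output is a disjunction of these nodes. $\square$

The next design combines rounding with the division into halves of Horowitz and Sahni [2].

**Theorem 5** *For $3^{-n}\le\varepsilon\le1/2$ there is an $\varepsilon$-accurate 6-LP with $O(2^n+n\log n/\varepsilon)$ nodes.*

**Proof**

Round the weights by Lemma 2 with $Q=\lceil4/\varepsilon\rceil$, and put $\hat x_i=0$ if $x_i>1$. Let $R$ consist of the last $\lceil n/2\rceil$ items. For each $A$ disjoint from $R$, let $S_A=A\cup B$, where $B$ is the last subset of $R$ that makes this union feasible. Put $S_A=\emptyset$ if $A$ is infeasible. Some $S_A$ is optimal.

The network returns a set $Y=S_A$ of largest rounded load, with ties broken in a fixed order. If $U$ is feasible, then $U=S_{U\setminus R}$. Rounded weights on $U$ are positive, so $Y=U$. Otherwise (1) and (2) give
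$$x(Y)\ge\mathrm{opt}(x)-2/Q\ge(1-\varepsilon)\,\mathrm{opt}(x).$$

The layers are as follows.

1. All feasibility tests, all comparisons between subsets of $R$, and the rounding thresholds: $O(2^n+nQ\log n)$ nodes.
2. The $2^n$ nodes of Lemma 3, and the $O(n)$ binary digits of each integer $Qn\hat x_i$. The indicator of $i\in S_A$ is a sum of nodes of this layer.
3. For all $A$ and $i$, that indicator and its conjunction with each digit of $Qn\hat x_i$: $O(n^22^{n/2})$ nodes. Now $\hat x(S_A)$ is a linear function of this layer.
4. The $O(2^n)$ comparisons between the numbers $\hat x(S_A)$, and copies of the indicators.
5. For all $A$ and $i$, a node that tests whether $A$ wins all its comparisons and $i\in S_A$.
6. For each $i$, the disjunction of these nodes over $A$. $\square$

### 3.2 Networks For Larger Errors

Johnson's scheme [4] completes a set of large items greedily. A small perceptron cannot test all the resulting sums exactly, and the ratio $k/(k+1)$ leaves no room for rounding errors. We show that, once the sets of at most $k$ items have been tested, only one kind of instance can defeat rounding. On that kind, feasibility follows from an averaging argument.

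**Theorem 6** *Let $1\le k\le n$ and $K=k+1$. There is a $(1/K)$-accurate perceptron with*
$$2N_k+O(K^{12}n\log n)+2^{O(\sqrt K\log K)}$$
*nodes, whose number of layers is bounded by an absolute constant. For fixed $k$ there is a $(1/K)$-accurate 4-LP with $2N_k+O(n\log n)$ nodes.*

**Proof**

Put $\eta=1/(8K^3)$ and $M=\eta^{-2}$. Divide $U$ into classes. An item with $x_i<\eta$ has class 1 and is rounded by Lemma 2, so that $\hat x_i\le2\eta$. Any other item of $U$ has class $c=\lceil Mx_i\rceil\ge2$ and is rounded to $\hat x_i=c/M\le(1+\eta)x_i$. Inequality (2) holds for this rounding.

For $c\ge2$, let $p_{i,c}$ be the number of items of class $c$ among $1,\dots,i$. Let $p_{i,1}$ be $M$ times the rounded load of the items of class 1 among $1,\dots,i$. Put $\mu_c=\min\{M,\lceil p_{n,c}\rceil\}$ for $1\le c\le M$. Call an item *central* if $1/K-7\eta\le x_i\le1/k$.

The network follows the first rule that applies.

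1. If some set of at most $k$ items has load in $[k/K,1]$, return the first such set in a fixed list.
2. If there are at least $K$ central items, return the first $K$ of them.
3. Choose integers $0\le\nu_c\le\mu_c$, depending only on $\mu$, that maximize $v=\sum_cc\,\nu_c$ subject to $v\le M$. Return each item $i\in U$ whose class $c$ satisfies $p_{i,c}\le\nu_c$.

*(i) Accuracy.* Rule 1 is clearly accurate. Suppose Rule 2 is used. Any $k$ central items are feasible, so they have load less than $k/K$ by the failure of Rule 1. Summing over the $K$ subsets of $Y$ of size $k$ gives $k\,x(Y)<k$. Thus $Y$ is feasible, and $x(Y)\ge1-7K\eta\ge k/K$.

Suppose Rule 3 is used. Each class $c\ge2$ contributes exactly $c\nu_c/M$ to $\hat x(Y)$. Class 1 contributes at most $\nu_1/M$. It falls short of this by at most $2\eta$ if an item of that class is omitted, and by at most $1/M$ otherwise. So $Y$ is feasible, and $x(Y)\ge v/M-4\eta$ by (2).

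Let $x(S)\le1-3\eta$. For $c\ge2$ let $\nu'_c$ count the items of $S$ in class $c$. Let $\nu'_1$ be $M$ times the rounded load of its items in class 1, rounded up. Then
$$Mx(S)\le\sum_cc\,\nu'_c\le M\hat x(S)+1\le M(1-\eta)+1\le M .$$
Thus $\nu'$ is admissible in Rule 3, and
$$x(Y)\ge x(S)-4\eta\qquad\text{whenever }x(S)\le1-3\eta. \tag{9}$$

If $x(U)\le1-3\eta$, the choice $S=U$ gives $\nu'=\mu$. Then $\nu=\mu$ and $Y=U$. Otherwise $\mathrm{opt}(x)>1/2$ by (1). If also $\mathrm{opt}(x)\le1-3\eta$, then (9) gives $x(Y)\ge(1-8\eta)\,\mathrm{opt}(x)$, which suffices.

There remains the case that an optimal set $S^*$ has load above $1-3\eta$. We claim that some $D\subseteq S^*$ satisfies
$$3\eta\le x(D)\le1/K-7\eta .$$
Applying (9) to $S^*\setminus D$ then gives $x(Y)\ge k/K$.

Suppose there is no such $D$. The items of $S^*$ lighter than $3\eta$ have total load below $3\eta$. Otherwise, adding them one at a time would give a load in $[3\eta,6\eta]$, and $6\eta\le1/K-7\eta$. The remaining items each weigh more than $1/K-7\eta$, and together more than $1-6\eta\ge k/K$. Since Rule 1 failed, there are at least $K$ of them. Each therefore weighs at most
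$$1-k(1/K-7\eta)=1/K+7k\eta\le1/k .$$
So they are central and Rule 2 applies, a contradiction.

*(ii) The first two layers.* For each nonempty $S$ with $|S|\le k$, the first layer tests $x(S)\le1$ and $x(S)\ge k/K$. The sum of these two outputs, minus 1, indicates that $S$ qualifies for Rule 1. Another $O(nM\log n)$ nodes make the class indicators, the centrality indicators and all $p_{i,c}$ affine functions of the first layer.

The second layer has $O(nM^2)$ nodes. It computes:

- whether the conditions of Rules 1 and 2 hold, and the output of Rule 1;
- for each $i$, its class indicators, whether it is central, and whether at most $K$ of the items $1,\dots,i$ are central;
- the truth of $p_{i,c}\le t$ for all $i,c$ and $t=0,\dots,M$.

The last bits, for $i=n$, give $\mu$ in unary. Each output is a Boolean function of $O(M^2)$ second-layer nodes. For fixed $k$, its disjunctive normal form yields the stated 4-LP.

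*(iii) Computing $\nu$ for general $k$.* We use a recursion of bounded depth in the manner of Nepomnjaščiĭ [7]. Place the $M$ classes at the leaves of a tree of depth 12 in which every vertex has at most $r=\lceil M^{1/12}\rceil=O(\sqrt K)$ children. For each vertex and each $v\in\{0,\dots,M\}$, we compute whether $v=\sum c\,\nu_c$ is attainable with the classes below that vertex. If it is, we also compute one attaining vector in unary.

At a leaf this is read off from $\mu$. At an inner vertex, one layer tests each of the at most $(M+1)^r$ tuples of totals for the children. The next layer marks, for each $v$, the first successful tuple with sum $v$. A layer of conjunctions and a layer of disjunctions pass on the vectors of that tuple. At the root we select the largest attainable $v$.

This takes a bounded number of layers and $M^{O(1)}(M+1)^r=2^{O(\sqrt K\log K)}$ nodes. The second layer is copied alongside. A bounded number of further layers, with $O(nM^2)$ nodes, then evaluates the three rules. Since $M^2=O(K^{12})$, the bound follows. $\square$

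## 4 The Complexity Of Approximate Multi-Layered Perceptrons

We can now answer Question 1.

**Theorem 7** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge2$ and $0\le\varepsilon\le1/2$,*
$$c_1\le\frac{\sigma(n,\varepsilon)}{\sum_{1\le j<1/\varepsilon}\binom nj+\min\{3^n,\ n\ln n/\varepsilon\}}\le c_2 .$$
*The lower bound holds for the first hidden layer alone. The upper bound is attained with a number of layers bounded by an absolute constant.*

**Proof**

Let $k$ be the largest integer with $k\le n$ and $k\varepsilon<1$, so that the sum equals $N_k$. By Theorems 1 and 4, bounded values of $n$ affect only the constants.

For the lower bound, Theorem 1 accounts for $N_k$. If $\varepsilon\le n^22^{-n}$, Theorem 3 accounts for the other term. This includes $\varepsilon=0$, because a 0-accurate network is $3^{-n}$-accurate. For larger $\varepsilon$ there are four cases.

- If $k=n$, then $n\ln n/\varepsilon\le2^n=O(N_k)$.
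- If $3\le k<n$, then $1/\varepsilon\le n$ and $n\ln n/\varepsilon=O(N_3)$.
- If $k=2<n$, then $1/\varepsilon\le3$ and $n\ln n/\varepsilon=O(N_2)$.
- If $k=1$, then $\varepsilon=1/2$ and Theorem 2 applies.

For the upper bound, use Theorem 4 if $n\ln n/\varepsilon\ge3^n$. Otherwise $\varepsilon>3^{-n}$. If $k\ge n/2$, then $N_k\ge2^{n-1}-1$ and Theorem 5 suffices.

If $k<n/2$, then $\varepsilon\ge1/(k+1)$ and we use Theorem 6. Its last term is $O(2^k)$, and $2^k\le\binom nk$. Its middle term is $O(n\log n)$ for $k\le13$, and $O(n^{14})=O(N_k)$ for $k\ge14$. $\square$

For a fixed error, Theorems 1, 2 and 6 give more.

**Corollary 1** *Fix $0<\varepsilon<1/2$ and let $k=\lceil1/\varepsilon\rceil-1$. Then*
$$(1-o(1))\,\frac{n^k}{k!}\le\sigma(n,\varepsilon)\le(2+o(1))\,\frac{n^k}{k!}.$$
*For fixed $1/2\le\varepsilon<1$, the order of $\sigma(n,\varepsilon)$ is $n\log n$. In both cases four layers attain the upper bound. In particular, there is no bound of the form $\sigma(n,\varepsilon)\le f(\varepsilon)\,n^C$ with $C$ independent of $\varepsilon$.*

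## Concluding Remarks

For the knapsack example of [8], Theorem 7 determines up to a constant factor how much can be gained by changing the hyperplanes, adding layers, or accepting a relative error of at most $1/2$. The obstacle is that all real measurements must be fixed in advance. It is not a consequence of $\mathcal{NP}$-hardness: at $\varepsilon=1/n$ the problem has a polynomial-time algorithm, yet a perceptron needs at least $2^n-2$ nodes.

The lower bounds also hold for the knapsack problem with separate profits, since each weight can be fed to the corresponding profit input. Theorem 1 further survives, as a bound on the total number of nodes, if later layers may read the inputs. Each node then tests one of finitely many parallel hyperplanes, and no two of the hyperplanes $x(S)=1$ are parallel. We do not claim Theorem 7 for either extension.

Theorems 2 and 3 use items that are too heavy for the knapsack, as the formulation in [8] permits. For instances restricted to $[0,1]^n$, the two notes in Section 2 show that the formula remains correct up to a factor polynomial in $n$. The exact order in that case is open, as is the question whether three layers attain the bound of Theorem 7 for all $\varepsilon$.
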